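# Epi-convergent discretization of the generalized Bolza problem: random time nodes succeed where deterministic ones fail

Claude

*Autonomous unpublished manuscript*

**Abstract** We modify the Euler discretization of the generalized Bolza problem in two ways: the integrand is evaluated at sorted random times, and the states are given a small tolerance. The resulting functionals Mosco epi-converge in $W^{1,p}$, $1<p<\infty$, with probability one, for every lower semicontinuous endpoint cost and every extended-real-valued normal integrand that is convex in the velocity and satisfies a mild lower bound. No continuity, upper growth condition, or constraint qualification is needed, and the Lavrentiev phenomenon is allowed. The tolerances are explicit, independent of the problem, and of sharp order. Randomness is essential. No deterministic method that uses finitely many linear measurements in time at each stage, even adaptively, finds the optimal values of all scalar problems with entire, strongly convex, coercive Lagrangians. We also treat coercive nonconvex integrands, error estimates for bounded data, and coercive multiple integrals that are convex in the gradient.

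**Keywords** Generalized problem of Bolza · Discrete approximations · Epi-convergence · Lavrentiev phenomenon · Randomized methods

## 1 Introduction and problem formulation

We ask whether the generalized problem of Bolza can be approximated by finite-dimensional problems when its data have no regularity. Fix $1<p<\infty$, and put $X:=W^{1,p}([0,1];\mathbb R^n)$ and $\overline{\mathbb R}:=(-\infty,\infty]$. The problem is to

$$\text{minimize}\quad J[x]:=\varphi(x(0),x(1))+\int_0^1 f(x(t),\dot x(t),t)\,dt,\qquad x\in X. \tag{1.1}$$

Here $\varphi\colon\mathbb R^n\times\mathbb R^n\to\overline{\mathbb R}$ is lower semicontinuous (l.s.c.). The function $f\colon\mathbb R^n\times\mathbb R^n\times[0,1]\to\overline{\mathbb R}$ is a *normal integrand*: the epigraph of $f(\cdot,\cdot,t)$ is closed and depends measurably on $t$ [22, Chap. 14]. Infinite values encode endpoint constraints, state constraints, and differential inclusions. The only other standing assumption is that for all $R,\eta>0$ there is $\beta\in L^1$ with

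$$f(x,v,t)\ge-\beta(t)-\eta|v|^p\quad\text{for } |x|\le R,\ v\in\mathbb R^n,\text{ and a.e. }t. \tag{1.2}$$

Let $X^k\subset X$ consist of the arcs that are affine between the points $j/k$, and write $x_j:=x(j/k)$. The Euler discretization of (1.1) is to

$$\text{minimize}\quad \varphi(x_0,x_k)+\frac1k\sum_{j=0}^{k-1}f\big(x_j,k(x_{j+1}-x_j),j/k\big),\qquad x\in X^k. \tag{1.3}$$

Functionals $J^k$ *Mosco epi-converge* to $J$ if, for each $x\in X$,

$$\liminf_{k\to\infty}J^k[x^k]\ge J[x]\quad\text{whenever }x^k\to x\text{ weakly}, \tag{1.4}$$

$$\limsup_{k\to\infty}J^k[x^k]\le J[x]\quad\text{for some }x^k\to x\text{ strongly}. \tag{1.5}$$

Mordukhovich and Pennanen [19] studied this property for (1.3) with $p=2$. They proved (1.4) for jointly l.s.c. integrands that are convex in $v$ and satisfy a lower bound implying (1.2). They proved (1.5) for continuous running costs of at most quadratic growth, combined either with a Lipschitzian differential inclusion having a free right endpoint or with separated state and velocity constraints. They also asked for estimates of the endpoint perturbations that secure (1.5) [19, Remark 3.2].

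We change (1.3) in two places. Let $\tau_1,\tau_2,\dots$ be independent and uniformly distributed on $[0,1]$, and let $\tau^k_0<\dots<\tau^k_{k-1}$ be the first $k$ of them in increasing order. Put

$$f_\varepsilon(x,v,t):=\min_{|y-x|\le\varepsilon}f(y,v,t),\qquad \varphi_\varepsilon(x,x'):=\min_{|y-x|\le\varepsilon,\ |y'-x'|\le\varepsilon}\varphi(y,y').$$

Given *tolerances* $\varepsilon_k>0$, define

$$J^k[x]:=\varphi_{\varepsilon_k}(x_0,x_k)+\frac1k\sum_{j=0}^{k-1}f_{\varepsilon_k}\big(x_j,k(x_{j+1}-x_j),\tau_j^k\big)\quad\text{for }x\in X^k, \tag{1.6}$$

and $J^k[x]:=\infty$ otherwise. The relevant condition on the tolerances is

$$\varepsilon_k\to0\quad\text{and}\quad\begin{cases}\varepsilon_k\sqrt{k/\log\log k}\to\infty&\text{if }p\ge2,\\ \liminf_k k^{1-1/p}\varepsilon_k>0&\text{if }p<2.\end{cases} \tag{1.7}$$

Our two main results are as follows.

*Under (1.7), the functionals (1.6) Mosco epi-converge to $J$ almost surely for every problem (1.1)–(1.2) with $f$ convex in $v$. Condition (1.7) is also necessary for this, provided that $\sqrt k\,\varepsilon_k$ is nondecreasing when $p\ge2$* (Theorems 2.2, 3.2, and 3.3).

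*Every deterministic method that applies finitely many distributions in $t$ to $f$ at each stage fails to converge to the optimal value of some scalar problem with an entire, strongly convex, coercive Lagrangian. The optimal values of (1.6) converge almost surely for each problem in this class* (Theorems 4.1 and 3.4).

The obstruction is the Lavrentiev phenomenon [3,17], in which Lipschitz arcs cannot approach the minimum. Several methods have been designed to overcome it. Decoupling [2], truncation [16], and penalization [6] converge in a double limit, and balancing their parameters against the mesh is a recognized difficulty; see [4]. The cut-off in [11] depends on the problem. Nonconforming elements converge in a single limit for autonomous convex integrands [20]. They also do so for nonautonomous ones under two-sided power growth and conditions linking the quadrature points to the integrand [4]. Theorem 4.1 explains why restrictions of this kind appear.

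Each ingredient of (1.6) has precedents. Constraints are enlarged in the Euler schemes of [18,21], and random nodes are used for differential equations with measurable coefficients in [14,24]. Thresholds like (1.7) occur in tests for the mean of a distribution [7,8]. The epigraphical law of large numbers [1] is close in spirit, but it does not apply to (1.6), where each sample has its own free velocity. The argument of Sect. 4 follows the diagonal pattern of lower bounds for the solvability complexity index [5]. We know of no earlier convergent discretization for general normal integrands and no earlier impossibility result for Tonelli problems.

Sections 2 and 3 treat (1.4) and (1.5), respectively. Section 3 also covers nonconvex problems and error estimates. Section 4 concerns deterministic methods, and Sect. 5 multiple integrals.

We write $P_k\psi:=k^{-1}\sum_{i\le k}\psi(\tau_i)$. The strong law of large numbers gives $P_k\psi\to\int\psi$ almost surely (a.s.) for each $\psi\in L^1$. Any fixed null set of times a.s. contains no $\tau_i$ and will be ignored. The function $\mathbf 1_E$ equals $1$ on $E$ and $0$ elsewhere, while $\delta(\cdot;E)$ equals $0$ on $E$ and $\infty$ elsewhere.

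## 2 Lower epi-convergence of randomized approximations

As in [19], we use Ioffe's theorem [13], in the following form. If $G(u,v)\in[0,\infty]$ is l.s.c. and convex in $v$, then $\int G(u(t),v(t))\,dt$ is sequentially l.s.c. for convergence of $u$ in measure and weak convergence of $v$ in $L^1$.

The next lemma transfers this to sampled integrands that are only measurable in $t$. Its exceptional event does not depend on the sequences, so they may be chosen after seeing the sample.

**Lemma 2.1** (lower semicontinuity under sampling) *Let $\Omega\subset\mathbb R^d$ be bounded and open with $|\Omega|=1$, and let the $\tau_i$ be independent and uniform on $\Omega$. Let $g(y,v,t)\ge0$ be a normal integrand convex in $v$. Then a.s.*

$$\liminf_k\int_\Omega g(y^k(t),v^k(t),s^k(t))\,dt\ge\int_\Omega g(y(t),v(t),t)\,dt$$

*for all sequences, or subsequences, with these properties: $y^k\to y$ in measure, $v^k\to v$ weakly in $L^1$, $s^k$ tends to the identity in measure, and $s^k$ takes each of the values $\tau_1,\dots,\tau_k$ on a set of measure $1/k$.*

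*Proof* By the Scorza-Dragoni theorem [9, Chap. VIII], there are increasing compact sets $K_m\subset\Omega$ with $|K_m|\to1$ such that $g$ is jointly l.s.c. for $t\in K_m$. Work on the event that $P_k\mathbf 1_{K_m}\to|K_m|$ for all $m$.

Fix $K=K_m$ and put $\chi^k:=\mathbf 1_K\circ s^k$. Since $K$ is closed, the measure of $\{t\notin K: s^k(t)\in K\}$ tends to zero. Moreover, $\int\chi^k=P_k\mathbf 1_K\to|K|$. Hence $\chi^k\to\mathbf 1_K$ in $L^1$. The function

$$G((y,s,\chi),v):=\begin{cases}g(y,v,s)&\text{if }\chi=1\text{ and }s\in K,\\0&\text{if }\chi=0,\\ \infty&\text{otherwise}\end{cases}$$

is nonnegative, l.s.c., and convex in $v$. Ioffe's theorem gives

$$\liminf_k\int_\Omega g(y^k,v^k,s^k)\ge\liminf_k\int_\Omega G((y^k,s^k,\chi^k),v^k)\ge\int_Kg(y(t),v(t),t)\,dt.$$

Let $m\to\infty$ and use monotone convergence. □

For (1.6) we take $s^k(t):=\tau_j^k$ on $[j/k,(j+1)/k)$. By the Glivenko–Cantelli theorem, $s^k$ a.s. converges uniformly to the identity.

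**Theorem 2.2** (lower epi-convergence for normal integrands) *If $f$ is convex in $v$ and $\varepsilon_k\to0$, then a.s. (1.4) holds for all $x\in X$.*

*Proof* For $R\in\mathbb N$ and $1/\eta\in\mathbb N$, take $\beta$ from (1.2) and put

$$g(y,v,t):=f(y,v,t)+\beta(t)+\eta|v|^p+\delta(|y|;[0,R]).$$

Work on the event where $s^k$ tends to the identity, Lemma 2.1 holds for these countably many $g$, and $P_k\beta\to\int\beta$ for the corresponding $\beta$.

Let $x^k\to x$ weakly, and hence uniformly. Only indices with $x^k\in X^k$ matter. Let $y^k$ be the step function whose value on $[j/k,(j+1)/k)$ attains the minimum defining the $j$th summand of (1.6). Then $y^k\to x$ uniformly, and the running cost in (1.6) equals $\int f(y^k,\dot x^k,s^k)$. For $R>\|x\|_\infty$ the lemma yields

$$\liminf_k\int_0^1 f(y^k,\dot x^k,s^k)\,dt\ge\int_0^1f(x,\dot x,t)\,dt-\eta\sup_k\|\dot x^k\|_p^p.$$

Let $\eta\to0$. The points attaining $\varphi_{\varepsilon_k}(x^k(0),x^k(1))$ converge to $(x(0),x(1))$, so the lower semicontinuity of $\varphi$ completes the proof. □

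## 3 Upper epi-convergence of randomized approximations

Interpolating an arc changes its velocities, which can make its cost infinite. We instead keep its sampled velocities exactly and let the states drift. The following lemma bounds the drift. Its proof is a standard symmetrization argument, and the classical probabilistic results it uses can be found in [15].

**Lemma 3.1** (drift of sampled arcs) *Let $(\tau_i,Y_i)$ be independent copies of a pair $(\tau,Y)$ with $\mathbb E|Y|^p<\infty$, and put*

$$D_k:=\sup_{0\le t\le1}\Big|\frac1k\sum_{i\le k}Y_i\mathbf 1_{\{\tau_i\le t\}}-\mathbb E\,Y\mathbf 1_{\{\tau\le t\}}\Big|.$$

*Under (1.7), $D_k/\varepsilon_k\to0$ a.s.*

*Proof* We may assume that $Y$ is scalar. Put $a_k:=\sqrt{k\log\log k}$ if $p\ge2$ and $a_k:=k^{1/p}$ if $p<2$. With independent random signs $\sigma_i$, define

$$Z_k(t):=\sum_{i\le k}\big(Y_i\mathbf 1_{\{\tau_i\le t\}}-\mathbb E\,Y\mathbf 1_{\{\tau\le t\}}\big),\qquad S_k(t):=\sum_{i\le k}\sigma_iY_i\mathbf 1_{\{\tau_i\le t\}},\qquad S_k:=S_k(1).$$

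Let $\|\cdot\|$ denote the supremum over $k\le N$ and $t\in[0,1]$. Condition on the pairs $(\tau_i,Y_i)$ and apply Lévy's inequality twice, first in $k$ and then to the terms ordered by $\tau_i$. This gives $\mathbb P(\|S\|>r)\le4\,\mathbb P(|S_N|>r)$.

For $k\le N$ we have $\mathbb E|Z_k(t)|\le2\,\mathbb E|S_k(t)|\le2\,\mathbb E|S_N|$. If $r\ge4\,\mathbb E|S_N|$, an independent copy $Z'$ therefore satisfies $\mathbb P(|Z'_k(t)|\le r)\ge1/2$ for each $k\le N$ and each $t$. For such $r$,

$$\mathbb P(\|Z\|>3r)\le2\,\mathbb P(\|Z-Z'\|>2r)\le4\,\mathbb P(\|S\|>r)\le16\,\mathbb P(|S_N|>r). \tag{3.1}$$

Furthermore, $\mathbb E|S_N|=o(a_N)$. This is clear for $p\ge2$. For $p<2$ it follows from the bound $\mathbb E|S_N|\le M\sqrt N+N^{1/p}\|Y\mathbf 1_{\{|Y|>M\}}\|_p$, valid for every $M$.

The Hartman–Wintner and Marcinkiewicz–Zygmund laws give a constant $L$ with $\limsup|S_k|/a_k\le L$ a.s., where $L=0$ if $p<2$. The blocks $S_{2N}-S_N$, $N=2^m$, are independent and distributed as $S_N$. Since $a_{2N}\le2a_N$ for large $N$, the second Borel–Cantelli lemma implies

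$$\sum_{N=2^m}\mathbb P(|S_N|>\lambda a_N)<\infty\quad\text{for every }\lambda>3L.$$

By (3.1) and the first Borel–Cantelli lemma, $\limsup kD_k/a_k\le18L$ a.s. The assertion now follows from (1.7). □

**Theorem 3.2** (upper epi-convergence for normal integrands) *Under (1.7), a.s. (1.5) holds for all $x\in X$. Convexity of $f$ is not required.*

*Proof* First fix $x$ with $J[x]<\infty$. Define $x^k\in X^k$ by $x^k(0)=x(0)$ and $\dot x^k=\dot x\circ s^k$. Apply Lemma 3.1 with $Y=\dot x(\tau)$, for which $\mathbb E\,Y\mathbf 1_{\{\tau\le t\}}=x(t)-x(0)$. Letting $t\uparrow\tau_j^k$, and also taking $t=1$, we obtain

$$|x_j^k-x(\tau_j^k)|\le D_k\quad(0\le j<k),\qquad|x_k^k-x(1)|\le D_k. \tag{3.2}$$

Almost surely $D_k\le\varepsilon_k$ for large $k$, and then

$$J^k[x^k]\le\varphi(x(0),x(1))+\frac1k\sum_{i\le k}f(x(\tau_i),\dot x(\tau_i),\tau_i)\longrightarrow J[x].$$

For a continuous function $w$ we have, a.s., $w\circ s^k\to w$ uniformly and

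$$\|\dot x^k-w\circ s^k\|_p^p=P_k|\dot x-w|^p\to\|\dot x-w\|_p^p.$$

Letting $w$ run through a sequence that converges to $\dot x$ in $L^p$ shows that $x^k\to x$ strongly a.s.

It remains to make the exceptional event independent of $x$. Choose a countable dense subset of $\operatorname{epi}J\subset X\times\mathbb R$. Almost surely it lies in the set

$$\{z\in X\times\mathbb R:\operatorname{dist}(z,\operatorname{epi}J^k)\to0\}.$$

This set is closed, so it contains $\operatorname{epi}J$. Thus (1.5) holds whenever $J[x]<\infty$, and it is trivial otherwise. □

Theorems 2.2 and 3.2 together give Mosco epi-convergence. In particular, (1.7) supplies, for the randomized scheme, the perturbation estimate requested in [19, Remark 3.2]. We next show that it is exact. For $p\ge2$, no other choice of nodes gains more than the iterated logarithm.

**Theorem 3.3** (sharpness of the tolerances)

(i) *Suppose that (1.7) fails, and that $\sqrt k\,\varepsilon_k$ is nondecreasing if $p\ge2$. Then Mosco epi-convergence fails a.s. for some scalar problem with nonnegative convex $\varphi$ and $f(\cdot,\cdot,t)$.*

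(ii) *Replace the $\tau_j^k$ in (1.6) by arbitrary random nodes whose joint law does not depend on the problem. If $\liminf\sqrt k\,\varepsilon_k=0$, then (1.5) fails with positive probability for some such problem.*

*Proof* If $\varepsilon_k\not\to0$, take $f=0$ and $\varphi=\delta(\cdot;\{(0,0)\})$. Then (1.4) fails at a small nonzero constant arc.

In all other cases we choose $g\in L^p$ and take

$$f(x,v,t)=\delta(v;\{g(t)\}),\qquad\varphi=\delta\big(\cdot\,;\{(0,\textstyle\int g)\}\big).$$

Here $\min J=0$, whereas $J^k\equiv\infty$ whenever

$$\Big|\frac1k\sum_jg(\tau_j^k)-\int_0^1g\Big|>2\varepsilon_k. \tag{3.3}$$

It suffices to make (3.3) occur infinitely often.

(i) Let $p\ge2$. For some $c>0$, the nondecreasing sequence $\phi_k:=\sqrt k\,\varepsilon_k/c$ satisfies $\phi_N^2\le\log\log N$ for infinitely many $N$. For these $N$,

$$\sum_{k\le N}\frac{\phi_k}ke^{-\phi_k^2/2}\ge\phi_1\sqrt{\log N}.$$

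By the Kolmogorov–Erdős test [10], divergence of this series implies that a simple random walk a.s. exceeds $\sqrt k\,\phi_k$ infinitely often. Take $g(t)=2c\operatorname{sign}(t-1/2)$.

Let $p<2$. Choose $k_m\uparrow\infty$ with $\sum_m k_m^{p-1}\varepsilon_{k_m}^p<\infty$, and put

$$g(t):=\operatorname{sign}(t-\tfrac12)\,\sup_m3k_m\varepsilon_{k_m}\mathbf 1_{\{|t-1/2|\le1/(2k_m)\}}.$$

Then $g\in L^p$, and $g(\tau_1)$ is symmetric. By Lévy's inequality for the largest summand, (3.3) has probability at least $(1-e^{-1})/2$ at $k=k_m$. It therefore occurs infinitely often with positive probability, and hence a.s. by the Hewitt–Savage law.

(ii) Choose $k_m\uparrow\infty$ with $\sqrt{k_m}\,\varepsilon_{k_m}\le4^{-m}$. Let $g=\sum_m2^{-m}g_m$, where $g_m$ equals a random sign on each of $2k_m$ equal subintervals of $[0,1]$. All signs are independent of each other and of the nodes.

Given the nodes, the quadrature error in (3.3) at $k=k_m$ is a Rademacher series. Each sign of $g_m$ has a coefficient of modulus at least $2^{-m}/(2k_m)$, so the variance is at least $4^{-m}/(2k_m)$. By the Paley–Zygmund inequality, the modulus of the series exceeds half its standard deviation with probability at least $3/16$. For $m\ge3$ this implies (3.3). Thus (3.3) occurs infinitely often with probability at least $3/16$, and Fubini's theorem provides a fixed $g$ with this property. □

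The same scheme relaxes nonconvex problems automatically. Suppose that

$$f(x,v,t)\ge c|v|^p-\beta(t)\quad\text{with }c>0,\ \beta\in L^1. \tag{3.4}$$

Let $\widehat f$ be the convex hull of $f$ in $v$, and let $\widehat J$ be the corresponding Bolza functional. Under (3.4), $\widehat f$ is a normal integrand. Moreover, for an arc with $\widehat J[x]<\infty$ there are measurable convex weights $\lambda_0,\dots,\lambda_n$ and velocities $v_0,\dots,v_n$ with

$$\sum_l\lambda_lv_l=\dot x,\qquad\sum_l\lambda_lf(x,v_l,t)=\widehat f(x,\dot x,t)\quad\text{a.e.}; \tag{3.5}$$

see [9, Chaps. VIII and IX].

**Theorem 3.4** (relaxation and value convergence) *Assume (1.7) and (3.4). Then a.s., for all $x\in X$, relations (1.4) and (1.5) hold with $\widehat J$ in place of $J$ and with weak convergence in (1.5).*

*Assume also that $\varphi$ is bounded below and that $\varphi(x,x')\to\infty$ as $|x|\to\infty$, uniformly in $x'$. Then a.s. $\inf J^k\to\inf\widehat J$. If this limit is finite, every sequence with $J^k[x^k]-\inf J^k\to0$ is bounded, and its weak cluster points minimize $\widehat J$.*

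*Proof* The lower relation follows from $f\ge\widehat f$ and Theorem 2.2.

For the upper relation, fix $x$ with $\widehat J[x]<\infty$. Using auxiliary independent random variables, let $Y_i=v_l(\tau_i)$ with conditional probability $\lambda_l(\tau_i)$. By (3.4) and (3.5),

$$\mathbb E|Y|^p<\infty,\qquad\mathbb E\,Y\mathbf 1_{\{\tau\le t\}}=x(t)-x(0),\qquad\mathbb Ef(x(\tau),Y,\tau)=\int_0^1\widehat f(x,\dot x,t)\,dt.$$

Let $x^k\in X^k$ start at $x(0)$ and have slopes $Y_1,\dots,Y_k$, arranged in the order of the $\tau_i$. Then (3.2) holds again. Hence a.s. $x^k\to x$ uniformly and $\limsup J^k[x^k]\le\widehat J[x]$. By Fubini's theorem, such arcs exist for almost every sequence $(\tau_i)$.

The density argument in Theorem 3.2, now in the uniform norm, gives such arcs simultaneously for all $x$. When $\widehat J[x]<\infty$, they are bounded in $X$ by (3.4), so they converge weakly.

Under the additional assumption on $\varphi$, every sequence or subsequence along which $J^k[x^k]$ is bounded above is bounded in $X$. The remaining assertions follow from weak compactness and the two epi-limit relations. □

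For bounded data there is also an estimate for each fixed $k$, whose constant depends only on $n$. Suppose that the finite values of $f$ and $\varphi$ lie in $[0,1]$, and that

$$f(x,v,t)=\infty\ \text{ for }|v|>1,\qquad\varphi(x,x')=\infty\ \text{ for }|x|>1. \tag{3.6}$$

The sensitivity of the continuous problem is measured by

$$V(\rho):=\inf\Big\{\varphi_\rho(x(0),x(1))+\int_{[0,1]\setminus E}f_\rho(x,\dot x,t)\,dt:\ \|\dot x\|_\infty\le1,\ |E|\le\rho\Big\}.$$

Thus $V(0)=\inf J$.

**Theorem 3.5** (error estimate without regularity) *For such data there is $C=C(n)$ with the following property. If $k^{-1/3}\le\varepsilon_k=\varepsilon\le1$, then with probability at least $1-Ce^{-k\varepsilon^2/C}$,*

$$V(C\varepsilon)-C\varepsilon\le\inf J^k\le V(0)+C\varepsilon.$$

*In particular, if $V(0)<\infty$ and $V(0)-V(\rho)=O(\rho)$, then $\varepsilon_k=k^{-1/3}$ gives $|\inf J^k-\inf J|=O(k^{-1/3})$ a.s.*

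*Proof* If $|Y|\le1$, then (3.1) and Hoeffding's inequality give $\mathbb P(D_k>\varepsilon)\le Ce^{-k\varepsilon^2/C}$. The bound is trivial when $k\varepsilon^2$ is too small for (3.1) to apply. The upper estimate follows by applying the construction of Theorem 3.2 to an $\varepsilon$-optimal arc, and Hoeffding's inequality to its running cost. Taking $Y=1$, we may also assume that the empirical distribution function of the sample is within $\varepsilon$ of the identity.

Divide $[0,1]$ into $m=\lceil1/\varepsilon\rceil$ equal intervals $I_l$, and put $c_1:=1+\sqrt n$. Let $\mathcal Z$ consist of the $\varepsilon\mathbb Z^n$-valued functions that are constant on each $I_l$ and lie within $c_1\varepsilon$ of a 1-Lipschitz arc $x$ with $|x(0)|\le2$. Each value leaves boundedly many choices for the next one, so $\#\mathcal Z\le e^{C/\varepsilon}$. For $z\in\mathcal Z$, define the measurable compact-valued mapping

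$$A_z(t):=\{(v,a,0):f_{(c_1+2)\varepsilon}(z(t),v,t)\le a\le1\}\cup\{(0,0,1)\}\subset\mathbb R^{n+2}.$$

Let $H_z(\xi,t)$ be its support function, and put

$$\Delta_z:=\sum_l\max_{|\xi|\le1}\Big|P_k\big(\mathbf 1_{I_l}H_z(\xi,\cdot)\big)-\int_{I_l}H_z(\xi,t)\,dt\Big|.$$

In the $l$th term, the function $2\cdot\mathbf 1_{I_l}$ is both an envelope and a Lipschitz constant in $\xi$. The maximal inequality for such finite-dimensional classes [25, Theorems 2.7.11 and 2.14.2] bounds the expectation of that term by $C\sqrt{|I_l|/k}$. Hence $\mathbb E\Delta_z\le C\sqrt{m/k}\le C\varepsilon$.

Changing one $\tau_i$ changes $\Delta_z$ by at most $4/k$. McDiarmid's inequality therefore gives $\mathbb P(\Delta_z>\mathbb E\Delta_z+B\varepsilon)\le e^{-B^2k\varepsilon^2/8}$. Since $k\varepsilon^2\ge1/\varepsilon$, a union bound with large $B$ shows that $\max_z\Delta_z\le C\varepsilon$ with the required probability.

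Now let $J^k[x]<\infty$, and choose $z\in\mathcal Z$ within $c_1\varepsilon$ of $x$. Let $v_j$ be the $j$th slope of $x$ and $a_j:=f_\varepsilon(x_j,v_j,\tau^k_j)$. Then $(v_j,a_j,0)\in A_z(\tau_j^k)$. By the Lyapunov–Aumann theorem, $\int_{I_l}A_z$ is compact and convex, with support function $\int_{I_l}H_z$. So $A_z$ has a measurable selection $(v,a,e)$ with

$$\sum_l\Big|\int_{I_l}(v,a,e)\,dt-\frac1k\sum_{\tau_j^k\in I_l}(v_j,a_j,0)\Big|\le\Delta_z.$$

Put $\tilde x(t):=x_0+\int_0^tv$ and $E:=\{e=1\}$. Then $|E|\le C\varepsilon$, $\|\tilde x-x\|_\infty\le C\varepsilon$, and $f_{C\varepsilon}(\tilde x,v,t)\le a$ off $E$. Consequently $V(C\varepsilon)\le J^k[x]+C\varepsilon$. □

## 4 Failure of deterministic approximations

In this section $n=1$, $p=2$, and the endpoint conditions are $x(0)=0$, $x(1)=1$. We start from a Manià-type polynomial of the kind studied in [3],

$$f_0(x,v,t):=v^2+3^{24}(x^5-t^3)^2v^{20}.$$

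Let $\mathcal A$ be the class of Lagrangians $f=f_0+g(v,t)$, where $g$ is entire on $\mathbb C^2$, real on $\mathbb R^2$, and satisfies $g\ge-1-|v|$ and $g_{vv}\ge-1$ on $\mathbb R\times[0,1]$. Then $f_{vv}\ge1$ and $f\ge(v^2-3)/2$. By Tonelli's theorem, the minimum $\operatorname{val}(f)$ over absolutely continuous arcs is attained in $W^{1,2}$. By Theorem 3.4, $\inf J^k\to\operatorname{val}(f)$ a.s. for each $f\in\mathcal A$.

A *measurement* is a continuous linear functional $\mu$ on $C^\infty[0,1]$. Applied to $f$, it returns the whole function $(x,v)\mapsto\langle\mu,f(x,v,\cdot)\rangle$. Examples are evaluation at a node, a time derivative at a node, an exact integral over a cell, and a Fourier coefficient.

A *deterministic method* is a sequence of maps $M_k\colon\mathcal A\to[-\infty,\infty]$ with the following property. For each $k$ and $f$ there is a finite set of measurements such that $M_k(f')=M_k(f)$ for every $f'\in\mathcal A$ that agrees with $f$ under these measurements. The measurements and their number may thus be chosen adaptively. Their processing is unrestricted and may use $f_0$.

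**Theorem 4.1** (no deterministic method converges on $\mathcal A$) *For every deterministic method there is $f\in\mathcal A$ with*

$$\limsup_{k\to\infty}|M_k(f)-\operatorname{val}(f)|\ge6.$$

We construct infinitely many penalties, any one of which keeps the optimal value high. Each penalty can be made harmless without changing a given finite set of measurements. We disable the next one whenever the method reports a high value.

Let $J_0$ be the integral of $f_0$. The arc $\bar x(t)=t^{3/5}$ has $J_0[\bar x]=9/5$. For $m\ge1$ fix an even convex $\psi_m\in C^\infty(\mathbb R)$ that vanishes exactly on $[-m,m]$, with $\psi_m''\le1$ and $\psi''_m(v)=0$ for $|v|\ge m+1$. Then $0\le\psi_m(v)\le|v|$.

**Lemma 4.2** (construction of penalties) *There are disjoint compact intervals $I_m\subset(0,1)$ and smooth functions $a_m\ge0$ supported in $I_m$ such that*

$$J_0[x]+\int_0^1a_m(t)\psi_m(\dot x(t))\,dt\ge19$$

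*for every $m$ and every admissible arc $x$.*

*Proof* We first recall Manià's argument. Suppose that an admissible arc $x$ is Lipschitz near $0$. Then there is a first $T>0$ with $x(T)=T^{3/5}/2$, and $t^3-x^5\ge t^3/2$ on $(0,T)$. Hölder's inequality gives

$$\tfrac12T^{3/5}\le\Big(\int_0^Tt^6\dot x^{20}\Big)^{1/20}\Big(\int_0^Tt^{-6/19}\Big)^{19/20}\le\tfrac32\,T^{13/20}\Big(\int_0^Tt^6\dot x^{20}\Big)^{1/20}.$$

Thus $\int_0^Tt^6\dot x^{20}\ge3^{-20}$, and $J_0[x]\ge81/4>19$.

Suppose that $I_1,\dots,I_{m-1}$ have been chosen, and take $\rho\in(0,1)$ to their left. Choose nonnegative $b_i\in C_c^\infty(0,\rho)$ increasing pointwise to $\infty$ on $(0,\rho)$. If no $b_i$ can serve as $a_m$, there are admissible arcs $x_i$ with $J_0[x_i]+\int b_i\psi_m(\dot x_i)<19$. A subsequence converges weakly in $W^{1,2}$ to an admissible arc $x$. By monotonicity and lower semicontinuity,

$$J_0[x]+\int b_i\psi_m(\dot x)\le19\quad\text{for every }i.$$

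Hence $|\dot x|\le m$ a.e. on $(0,\rho)$ and $J_0[x]\le19$, a contradiction. □

**Lemma 4.3** (undetectable removal of a penalty) *Given $m$ and measurements $\mu_1,\dots,\mu_N$, there are a smooth function $c_m\ge0$ supported in $I_m$ and a nondecreasing Lipschitz arc $z_m$ on $I_m$ such that:*

- *$\langle\mu_i,c_m-a_m\rangle=0$ for all $i$;*
- *$z_m=\bar x$ at the ends of $I_m$, and $\dot z_m=0$ a.e. on $\{c_m>0\}$;*
- *$\int_{I_m}f_0(z_m,\dot z_m,t)\,dt\le\int_{I_m}f_0(\bar x,\dot{\bar x},t)\,dt+2^{-m}/5$.*

*Proof* Using a partition of unity, write $a_m$ as a finite sum of smooth nonnegative functions supported in intervals of length $\rho$. By Carathéodory's theorem for cones in $\mathbb R^N$, some nonnegative combination $c_m$ of at most $N$ of them has the same measurements as $a_m$. The set $S=\{c_m>0\}$ has measure at most $N\rho$.

Let $z_m$ start on $\bar x$ and satisfy $\dot z_m=\kappa\,\dot{\bar x}\,\mathbf 1_{I_m\setminus S}$, with the constant $\kappa$ chosen to match the other endpoint. As $\rho\to0$ we have $\kappa\to1$. The derivatives $\dot z_m$ stay bounded and tend to $\dot{\bar x}$ in measure, and $z_m\to\bar x$ uniformly. The last assertion holds for small $\rho$ by dominated convergence. □

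**Lemma 4.4** (entire approximation) *Let $b\in C^\infty[0,1]$ be annihilated by $\mu_1,\dots,\mu_N$, and let $\eta>0$ and $m\ge1$. There is an entire function $G(v,t)$, real on $\mathbb R^2$ and annihilated by these measurements, such that*

$$|G-b\psi_m|\le\eta(1+|v|),\qquad|G_{vv}-b\psi_m''|\le\eta\quad\text{on }\mathbb R\times[0,1],$$

*and $|G(v,t)|\le\eta$ for complex $v,t$ with $|v|,|t|\le m/2$.*

*Proof* Polynomials are dense in $C^\infty[0,1]$, and a dense subspace meets each closed subspace of finite codimension densely. So there is a polynomial $B$, annihilated by the $\mu_i$, with $|B-b|\le\eta/2$ on $[0,1]$. The function

$$\Psi_\sigma(v):=\frac1{\sigma\sqrt{2\pi}}\int_{\mathbb R}\psi_m(w)e^{-(v-w)^2/(2\sigma^2)}\,dw$$

is entire. As $\sigma\to0$, both $\Psi_\sigma\to\psi_m$ and $\Psi_\sigma''\to\psi_m''$ uniformly on $\mathbb R$. For complex $|v|\le m/2$ and real $|w|\ge m$ we have $\operatorname{Re}(v-w)^2\ge w^2/4$. Hence $\Psi_\sigma\to0$ uniformly on this disc. Take $G=B(t)\Psi_\sigma(v)$ with $\sigma$ small. □

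*Proof of Theorem 4.1* Suppose that the upper limit is less than $6$ for every $f\in\mathcal A$. Put $\eta_m:=2^{-m}/20$. Let $G_m$ approximate $a_m\psi_m$ as in Lemma 4.4, with $\eta=\eta_m$ and no measurements. We shall choose $c_m$ by Lemma 4.3, and then $H_m$ approximating $(c_m-a_m)\psi_m$ by Lemma 4.4 with $\eta=\eta_m$. Set

$$f^{(m)}:=f_0+\sum_{i\ge1}G_i+\sum_{i\le m}H_i,\qquad0\le m\le\infty.$$

Whatever measurements are used, the series converge locally uniformly on $\mathbb C^2$. On the real domain,

$$f^{(m)}=f_0+\sum_{i\le m}c_i\psi_i+\sum_{i>m}a_i\psi_i+e,\qquad|e|\le\frac{1+|v|}{10},\quad|e_{vv}|\le\frac1{10}. \tag{4.1}$$

Hence $f^{(m)}\in\mathcal A$. Along any arc, $\int|e|\le(2+J_0[x])/10$. For finite $m$, the term $a_{m+1}\psi_{m+1}$ is present in (4.1), so Lemma 4.2 gives

$$\operatorname{val}(f^{(m)})\ge0.9\cdot19-0.2>16.$$

We make the choices inductively. Given $f^{(m-1)}$, our assumption provides $k_m>k_{m-1}$ with $M_{k_m}(f^{(m-1)})>10$. Let $\mathcal M_m$ consist of the measurements that determine this output, together with all measurements from earlier steps. Choose $c_m$, $z_m$, and $H_m$ for the finite set $\mathcal M_m$.

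For each $v$, the series $f^{(\infty)}-f^{(m-1)}=\sum_{i\ge m}H_i$ converges in $C^\infty[0,1]$, and each term is annihilated by $\mathcal M_m$. Therefore

$$M_{k_m}(f^{(\infty)})=M_{k_m}(f^{(m-1)})>10\quad\text{for all }m.$$

Let $z$ equal $z_m$ on each $I_m$ and $\bar x$ elsewhere. This arc is admissible, $J_0[z]\le9/5+1/5=2$, and $c_m\psi_m(\dot z)=0$ a.e. for all $m$. By (4.1), $\operatorname{val}(f^{(\infty)})<3$. The error for $f^{(\infty)}$ thus exceeds $7$ infinitely often, a contradiction. □

*Remark 4.5* (scope of the obstruction) The functionals (1.3) are equi-coercive for $f\in\mathcal A$, so they fail to Mosco epi-converge for some $f$ in this class.

Since $g$ does not depend on $x$, exact integration of $f$ with piecewise constant velocities requires only cell integrals of $g$. Theorem 4.1 therefore covers the lowest-order methods of [2,6,11,16], with quadrature or exact integration. No deterministic rule based on these data can choose their meshes and parameters so that the values converge on all of $\mathcal A$.

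The theorem does not cover methods that are supplied with a priori derivative bounds or that minimize $f$ exactly over $t$. It does cover (1.6) with any fixed realization of the nodes. The exceptional event in Theorem 3.4 must therefore depend on the problem.

## 5 Extensions to higher dimensions

Finite element versions of their results were suggested in [19, Remark 3.4]. We give one that requires no upper growth or continuity.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron with $|\Omega|=1$. Put $X=W_0^{1,p}(\Omega;\mathbb R^n)$, with functions extended by zero, and

$$J[u]:=\int_\Omega f(u(t),\nabla u(t),t)\,dt.$$

Nonzero Dirichlet data in $W^{1,p}$ and measurable obstacles can be absorbed into the normal integrand $f$. Let $X^k\subset X$ be the piecewise affine spaces on uniformly shape-regular triangulations of sizes $h_k\to0$. Let the $\tau_i$ be independent and uniform on $\Omega$. Put

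$$q:=p/(p-1),\qquad r_k:=(h_k+1/k)^{1/(3d+3q)}.$$

Below, $Q$ runs over the cubes of the grid $r_k\mathbb Z^d$ that meet $\Omega$, and $u_Q$ is the mean of $u$ over $Q$. For $u\in X^k$, let $J^k[u]$ be the infimum of $k^{-1}\sum_{i\le k}f(y_i,v_i,\tau_i)$ over all $(y_i,v_i)$ satisfying

$$\sum_Q\Big(\frac1k\sum_{\tau_i\in Q}|y_i-u_Q|+\Big|\frac1k\sum_{\tau_i\in Q}v_i-\int_Q\nabla u\Big|\Big)\le\varepsilon_k,\qquad\|\nabla u\|_p^p\le1+\frac1k\sum_{i\le k}|v_i|^p. \tag{5.1}$$

Put $J^k=\infty$ outside $X^k$.

**Theorem 5.1** (epi-convergence of sampled finite elements) *Let $f$ be a normal integrand that is convex in $v$ and satisfies (3.4). If $\varepsilon_k\to0$ and $r_k/\varepsilon_k\to0$, then a.s. $J^k$ Mosco epi-converges to $J$ and $\inf J^k\to\inf J$.*

*Proof* Write $r=r_k$. For each $w\in L^p(\Omega)$, extended by zero, we claim that

$$\sum_Q\Big|P_k(w\mathbf 1_Q)-\int_Qw\Big|=O(r)\quad\text{a.s.} \tag{5.2}$$

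The part of $w$ with $|w|>L:=r^{1-q}$ contributes at most $r(P_k|w|^p+\|w\|_p^p)$. For the other part, Hoeffding's inequality and the Borel–Cantelli lemma show that, eventually, each of the $O(r^{-d})=O(k)$ terms is at most $CLk^{-1/3}$. Their sum is $O(r)$ because $k^{-1/3}\le r^{d+q}$.

To prove (1.5), fix $u$ with $J[u]<\infty$. Its Scott–Zhang interpolants [23] satisfy $u^k\in X^k$, $u^k\to u$ in $X$, and $\|u^k-u\|_1=O(h_k)$. Take $y_i=u(\tau_i)$ and $v_i=\nabla u(\tau_i)$.

At Lebesgue points $t\in Q$ we have $|u(t)-u_Q|\le Cr\,\mathsf M|\nabla u|(t)$, where the maximal function $\mathsf M|\nabla u|$ belongs to $L^p$. Also $|u_Q-u_Q^k|\le Ch_kr^{-d}=O(r)$. Next, use in each cube a cut-off function with a boundary layer of width $r^{1+q}$. The layers have total measure $O(r^q)$, so integration by parts and Hölder's inequality give

$$\sum_Q\Big|\int_Q\nabla(u^k-u)\Big|\le C(h_kr^{-1-q}+r)=O(r).$$

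With (5.2), these bounds show that the first expression in (5.1), evaluated at $u^k$, is a.s. $O(r)$. The second constraint holds eventually by the strong law. Hence $\limsup J^k[u^k]\le J[u]$ a.s. The density argument of Theorem 3.2 makes this simultaneous in $u$.

To prove (1.4), let $u^k\to u$ weakly, pass to a subsequence along which $J^k[u^k]$ is bounded and tends to its lower limit, and choose asymptotically optimal $(y_i,v_i)$. We identify sampled data with step functions, as in [12]. By (5.2) with $w=\mathbf 1_\Omega$, we can partition $\Omega$ into sets $E_i$ of measure $1/k$ so that, outside a set of total measure $O(r)$, each point of $E_i$ lies in the same cube as $\tau_i$. Define $(y^k,v^k,s^k):=(y_i,v_i,\tau_i)$ on $E_i$.

Then $s^k$ tends to the identity in measure. By (5.1) and the Poincaré inequality, $y^k\to u$ in measure. By (3.4), $v^k$ is bounded in $L^p$. For a Lipschitz function $\xi$, (5.1) gives

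$$\int_\Omega\xi v^k=\frac1k\sum_{i\le k}\xi(\tau_i)v_i+o(1)=\int_\Omega\xi\nabla u^k+o(1).$$

Thus $v^k\to\nabla u$ weakly, and Lemma 2.1 with $g=f+\beta$ proves (1.4).

Finally, (3.4) and the second constraint in (5.1) make the $J^k$ a.s. equi-coercive. Convergence of the infima follows. □
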